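\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem{cit}{}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}

\begin{document}

\title[Nearly optimal decoupling]
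{Nearly optimal decoupling of the random cluster model on all finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bonds of the random cluster model become independent if one
conditions on the Ising or Potts spins. On a planar graph the same is
true for the spins of the dual model, and on a general graph for a
random flow. Every variable with this property defines a Markov chain,
and we ask whether some choice is much better than the spins, which
give the Swendsen--Wang dynamics. The answer is no. On every graph with
$m$ edges, at all temperatures and for all integers $q\ge2$, no such
chain has a spectral gap that exceeds the Swendsen--Wang gap by more
than a factor $O(q\log m\log\log m)$. The flows, which give the
loop-cluster dynamics, are nearly optimal in the same sense, and so is
the Chayes--Machta dynamics for real $q\ge1$, with $q^2$ in place of
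$q$. In particular, the Swendsen--Wang and loop-cluster dynamics have
the same dynamic critical exponent in every dimension, whenever it
exists for one of them, as simulations had suggested.
\end{abstract}

\maketitle

\section{Introduction}

This article starts from the exact sampler of Ullrich
\cite[Algorithm~2]{U1} for the Ising model on the square lattice. At
low temperatures it draws spins on the dual graph, turns them into a
random cluster state, and turns this state into spins on the original
graph. The first conversion is cheap because the bonds are independent
given the dual spins. They are also independent given the original
spins. Thus the algorithm passes between two different ways of writing
one measure as a mixture of product measures.

We call any random variable $Y$ that makes the bonds conditionally
independent a \emph{decoupling}. It need not be local, and it need not
be easy to compute. Drawing $Y$ given the bonds and then the bonds
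given $Y$ is a reversible Markov chain, whose Dirichlet form we denote
by $\D_Y$. The spins give the Swendsen--Wang (SW) dynamics. The dual
spins enter only through their differences, which form a flow. Flows
exist on every graph and give the loop-cluster (LC) dynamics. A third
example is the Chayes--Machta (CM) dynamics. Our question is the
following.
\begin{center}
\emph{How much can be gained by choosing the best decoupling?}
\end{center}
It turns out that each of these three is already close to the best.

\begin{cit}[Theorem~\ref{th-main}]
Consider the random cluster model with arbitrary edge parameters
$p_e\in(0,1)$ on a finite graph with $m\ge1$ edges, and let
\[
K_m \;=\; (1+\log m)\,\bigl(35+11\log\log_2(2m)\bigr).
\]
Then every decoupling $Y$ and every function $f$ of the bonds satisfy
\begin{itemize}
\item \quad $\D_Y(f)\le q\,K_m\,\min\{\D_\SW(f),\D_\LC(f)\}$
 \quad for integers $q\ge2$,
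\vspace{2mm}
\item \quad $\D_Y(f)\le q^2K_m\,\D_\CM(f)$ \quad for real $q\ge1$.
\end{itemize}
\end{cit}

So, for fixed $q$, no change of the decoupling can improve the exponent
of the critical slowing down of the SW dynamics. Moreover, each of the
three chains may play the role of $Y$. Hence their spectral gaps, and
their integrated autocorrelation times for every function of the bonds,
agree up to a factor $O(\log m\log\log m)$. Zhang, Michel, El\c{c}i and
Deng \cite{ZMED} concluded from simulations in dimensions 2 to 5 and on
the complete graph that SW and LC have the same dynamic exponents.
Corollary~\ref{co-same} proves this whenever the exponents exist. Our
results concern spectral quantities; we do not obtain a comparison of
the same strength for worst-case mixing times.

The closest earlier work is Ullrich's comparison of the SW dynamics
with the single-bond dynamics and, on planar graphs, with the SW
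dynamics of the dual model \cite{U2}. Blanca and Sinclair \cite{BS}
extended the first of these to the CM dynamics. These comparisons lose
a factor of order at least $m$, see Section~\ref{sec-rc}. On graphs of
bounded degree, a sharp lower bound for the SW gap in terms of the
single-spin dynamics was recently given in \cite{BGPZ}. We are not
aware of earlier work on optimality among all decouplings.

The proof is about independent percolation. In Section~\ref{sec-perc}
we bound the Hessian of the expected number of clusters on an arbitrary
graph. For this we use the cluster fluctuations of Aizenman, Kesten and
Newman \cite{AKN}, see also Hutchcroft \cite{H}. In
Section~\ref{sec-obs} we show that this one Hessian controls what a
coloring and what a flow reveal about linear functions of the bonds. We
then pass to all functions by random restrictions, a standard device
for Boolean functions that is used in a similar way in \cite{EKLM}.
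Section~\ref{sec-main} contains the proof of the theorem.

\section{The random cluster model}\label{sec-rc}

Let $G=(V,E)$ be a finite graph with $m=\abs{E}\ge1$. Loops and
multiple edges are allowed, so wired boundary conditions are included.
We identify $\omega\in\Omega=\{0,1\}^E$ with its set of \emph{open}
edges, and write $\omega+e$ and $\omega-e$ for the states with $e$
opened and closed. The \emph{clusters} of $\omega$ are the connected
components of $(V,\omega)$, regarded as subgraphs, and $C(\omega)$ is
their number. For $p\in(0,1)^E$ and $q\ge1$ the \emph{random cluster
measure} is
\[
\mu(\omega)\;=\;\frac1Z\;q^{C(\omega)}
 \prod_{e\in E}p_e^{\omega_e}(1-p_e)^{1-\omega_e}.
\]
For integer $q$ and $p_e=1-{\rm e}^{-\beta}$ it corresponds to the
$q$-state Potts model at inverse temperature $\beta$, and $q=2$ is the
Ising model.

For $r\in[0,1]^E$ let $\P_r$ be the product measure on $\Omega$ under
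which $e$ is open with probability $r_e$. A \emph{decoupling} of $\mu$
is a random variable $Y$, defined jointly with $\omega\sim\mu$, such
that the conditional law of $\omega$ given $Y$ is almost surely a
product measure $\P_{r(Y)}$. It defines the following Markov chain.

\begin{algorithm}[H]
\caption{\quad One step of the chain of a decoupling $Y$}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A state $\omega\in\Omega$
\Statex \textbf{Output:} The next state $\omega'\in\Omega$
\State Draw $y$ from the conditional law of $Y$ given $\omega$
\State Draw $\omega'$ from $\P_{r(y)}$
\State \textbf{return} $\omega'$
\end{algorithmic}
\end{algorithm}

The transition operator $P_Yf=\E[\,\E[f\mid Y]\mid\omega]$ is
self-adjoint and positive semidefinite on $L_2(\mu)$. Its Dirichlet
form and spectral gap are
\[
\D_Y(f)=\langle f,(I-P_Y)f\rangle_\mu=\E\Var\bigl(f(\omega)\mid Y\bigr),
\qquad
\gap(Y)=\min_{f\ne\text{const}}\frac{\D_Y(f)}{\Var_\mu f}.
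\]
We will use three decouplings. In the first two $q\ge2$ is an integer.

\medskip\noindent
\textbf{Colorings} (SW, \cite{SW,ES}). Give the clusters independent
uniform colors from $\Z_q$, and let $\sigma\in\Z_q^V$ be the result.
Given $\sigma$, the bonds are independent, with $r_e=p_e$ if the
endpoints of $e$ have the same color and $r_e=0$ otherwise. The usual
SW chain on spins makes the two steps in the opposite order and has the
same nonzero eigenvalues.

\medskip\noindent
\textbf{Flows} (LC, \cite{ZMED}; see \cite{EEL,GJ} for $q=2$). Fix an
orientation of the edges. A flow is a map $\eta\colon E\to\Z_q$ with
zero divergence at every vertex. There are exactly
\begin{equation}\label{eq-flows}
q^{\abs{\omega}-\abs{V}+C(\omega)}
\end{equation}
flows that vanish outside $\omega$, and we choose one of them
uniformly. Dividing $\mu(\omega)$ by \eqref{eq-flows} shows that the
bonds are independent given $\eta$, with $r_e=1$ if $\eta_e\ne0$ and
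$r_e=p_e/(p_e+q(1-p_e))$ otherwise. On a connected plane graph the
flows are the differences of colorings of the faces, so there LC is the
SW dynamics of the dual model.

\medskip\noindent
\textbf{Inactive clusters} (CM, \cite{CM}). Declare each cluster
active with probability $1/q$, independently, and let $\xi$ be the set
of inactive clusters. Given $\xi$, the edges that touch an inactive
cluster are fixed, and the others are independent with $r_e=p_e$.

\medskip
There are many more decouplings. Examples are the random current for
$q=2$ \cite{LW}, or a uniformly random edge together with the states
of all other edges, which gives the heat bath dynamics on bonds. The
following comparison is known. We state it for reference and do not use
it in our proofs.

\begin{theorem}[{\cite[Theorems 4.8 and 5.6]{U2}}]\label{th-known}
Let $m\ge3$, let $q$ be an integer and let $p_e$ be constant. Then the
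single-bond dynamics {\rm SB} of \cite{U2} satisfies
\[
\gap(\mathrm{SB})\;\le\;\gap(\SW)\;\le\;8m\log m\;\gap(\mathrm{SB}).
\]
If $G$ is planar and connected, then $\gap(\SW)$ and $\gap(\LC)$ differ
at most by a factor $8q\,m\log m$.
\end{theorem}

By the Efron--Stein inequality, $\D_Y$ is at most $m$ times the
Dirichlet form of the heat bath dynamics. Together with
Theorem~\ref{th-known} this answers our question up to a factor of
order $qm$. To do better we avoid local chains altogether.

\section{Clusters of independent percolation}\label{sec-perc}

In this section and the next one, $\omega$ has the law $\P_r$ for an
arbitrary $r\in[0,1]^E$. It will be important that the values $0$ and
$1$ are allowed and that no constant depends on $r$.

Fix $a\in\R^E$ and put
\[
X_e=a_e(\omega_e-r_e),\qquad v_e=\E X_e^2,\qquad
c_e=r_e(1-r_e)\,a_e .
\]
With $\partial_ef(\omega)=f(\omega+e)-f(\omega-e)$ we have
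\begin{equation}\label{eq-parts}
\E[X_ef]\;=\;c_e\,\E[\partial_ef]
\end{equation}
for every $f\colon\Omega\to\R$. For a cluster $B$ let $E_B$ be the set
of all edges of $G$, open or closed, with at least one endpoint in $B$.
Each edge lies in $E_B$ for one or two clusters. Following \cite{AKN}
we consider the fluctuation
\[
h(B)\;=\;\sum_{e\in E_B}X_e .
\]
Sums over $B$ always run over the clusters of $\omega$. If the sets
$E_B$ were deterministic, the next proposition would hold with constant
$2$. It says that their dependence on $\omega$ costs very little.

\begin{proposition}\label{prop-h}
Let $\Lambda_m=35+11\log\log_2(2m)$. Then
\[
\E\sum_Bh(B)^2\;\le\;\Lambda_m\sum_{e\in E}v_e .
\]
\end{proposition}

\begin{proof}
We may assume $\sum_ev_e=1$. Let $W_e=X_e^2+v_e$ and
$W(B)=\sum_{e\in E_B}W_e$. Then
\begin{equation}\label{eq-W}
\E\sum_BW(B)\le4
\qquad\text{and}\qquad
h(B)^2\le\abs{E_B}\,W(B).
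\end{equation}
We first show that for every $\theta\in\R$
\begin{equation}\label{eq-tilt}
\E\sum_BW(B)\,\exp\Bigl\{\theta h(B)-\frac{\theta^2}2W(B)\Bigr\}
\;\le\;8 .
\end{equation}
As in Bercu and Touati \cite{BT}, we use the inequality
${\rm e}^{x-x^2/2}\le1+x+x^2/2$. It holds on $\R$, because the
derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. Thus
$w_e=\exp\{\theta X_e-\theta^2W_e/2\}$ satisfies
\[
\E w_e\;\le\;\Bigl(1+\frac{\theta^2v_e}2\Bigr)
 {\rm e}^{-\theta^2v_e/2}\;\le\;1,
\qquad w_e\le{\rm e}^{1/2}.
\]
Therefore $\rho_e=w_e+1-\E w_e$ is a function of $\omega_e$ with mean
$1$ and $w_e\le\rho_e\le3$. Let $\widetilde\P$ be the product measure
with density $\prod_e\rho_e$ with respect to $\P_r$.

Fix a connected subgraph $B$ of $G$. The event that $B$ is a cluster
prescribes the states of the edges in $E_B$ and of no other edges. On
this event $W(B)$ and $\prod_{e\in E_B}\rho_e$ are constant, and the
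change from $\P_r$ to $\widetilde\P$ multiplies its probability by
this product. Summing over all connected subgraphs, we see that the
left side of \eqref{eq-tilt} is at most
\[
\E\sum_BW(B)\prod_{e\in E_B}\rho_e
\;=\;\widetilde\E\sum_BW(B)
\;\le\;2\sum_e\widetilde\E\,W_e
\;\le\;2\sum_e(3v_e+v_e)\;=\;8 .
\]

Now call a cluster \emph{regular} if $h(B)^2>W(B)$ and
$1/m<W(B)\le m^2$. By \eqref{eq-W} a regular cluster satisfies
$1/m<\abs{h(B)}/W(B)<m$. Let $\Theta$ be the set of numbers $\pm2^j$
with $j\in\Z$ and $1/(2m)<2^j<m$. It has at most $J=4\log_2(2m)$
elements. For each regular $B$ it contains a number
$\theta=s\,h(B)/W(B)$ with $1/2<s\le1$, and for this $\theta$
\[
\theta h(B)-\frac{\theta^2}2W(B)
\;=\;\Bigl(s-\frac{s^2}2\Bigr)\frac{h(B)^2}{W(B)}
\;\ge\;\frac38\,\frac{h(B)^2}{W(B)}\;=:\;y(B).
\]
Summing \eqref{eq-tilt} over $\Theta$ gives
$\E\sum_{B\text{ regular}}W(B)\,{\rm e}^{y(B)}\le8J$. Since
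$y\le\log J-1+{\rm e}^y/J$ and $\log J\ge1$, we obtain
\begin{equation}\label{eq-regular}
\E\sum_{B\text{ regular}}h(B)^2
\;\le\;\frac83\bigl(4(\log J-1)+8\bigr)
\;\le\;26+11\log\log_2(2m).
\end{equation}

It remains to treat the other clusters. Those with $W(B)\le1/m$
contribute at most $\sum_B\abs{E_B}/m\le2$. For those with $W(B)>m^2$
we use
\[
h(B)^2\;\le\;W(B)+\sum_{e,e'\in E_B,\;e\ne e'}\abs{X_eX_{e'}} .
\]
They exist only on the event $\mathcal A=\{\sum_eW_e>m^2\}$, which has
probability at most $2/m^2$. The variable
$R=\sum_{e\ne e'}\abs{X_eX_{e'}}$ satisfies
$\Vert R\Vert_2\le\sum_{e\ne e'}\sqrt{v_ev_{e'}}\le m$ by independence.
All remaining irregular clusters have $h(B)^2\le W(B)$. Altogether,
\[
\E\sum_{B\text{ not regular}}h(B)^2
\;\le\;2+\E\sum_BW(B)+2\,\E[R\,\ind_{\mathcal A}]
\;\le\;6+2\sqrt2\;\le\;9 .
\]
Adding \eqref{eq-regular} gives the claim.
\end{proof}

We call two distinct edges $e,e'$ \emph{twins} in $\omega$ if they join
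the same two distinct clusters of $\omega-e-e'$. This does not depend
on $\omega_e$ or $\omega_{e'}$. Note that $-\partial_eC$ is the
indicator that $e$ joins two distinct clusters of $\omega-e$. Hence
$\partial_e\partial_{e'}C$ is the indicator that $e$ and $e'$ are
twins, and
\[
Q\;=\;\sum_{e\ne e'}c_ec_{e'}\,\P_r(e,e'\text{ are twins})
\]
is the second derivative of $r\mapsto\E_rC$ in the direction $c$. Here
and above, sums over $e\ne e'$ are over ordered pairs.

\begin{proposition}\label{prop-Q}
We have $\;\sum_ev_e+Q\;\le\;\Lambda_m\sum_ev_e$.
\end{proposition}

\begin{proof}
Let $N_{ee'}$ be the number of clusters $B$ with $e,e'\in E_B$, so that
\[
\sum_Bh(B)^2=\sum_{e,e'}X_eX_{e'}N_{ee'} .
\]
Since $N_{ee}\ge1$, the diagonal has expectation at least $\sum_ev_e$.
Let $e\ne e'$. Denote by $C_e$ the number of clusters that contain no
endpoint of $e$, and by $C_{ee'}$ the number of those that contain no
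endpoint of $e$ or $e'$. Then
\[
N_{ee'}\;=\;C-C_e-C_{e'}+C_{ee'} .
\]
The numbers $C_e$ and $C_{ee'}$ do not depend on $\omega_e$, and
$C_{e'}$ does not depend on $\omega_{e'}$. So \eqref{eq-parts} gives
\[
\E[X_eX_{e'}N_{ee'}]=\E[X_eX_{e'}C]
=c_ec_{e'}\,\E[\partial_e\partial_{e'}C].
\]
Thus $\sum_ev_e+Q\le\E\sum_Bh(B)^2$, and Proposition~\ref{prop-h}
applies.
\end{proof}

\begin{remark}
Take $r_e=p\in(0,1)$ and $a_e=1$ for all $e$. Then
Proposition~\ref{prop-Q} shows that, on every finite graph,
\[
0\;\le\;\frac{d^2}{dp^2}\,\E_pC\;\le\;\frac{\Lambda_m\,m}{p(1-p)} .
\]
The number $\kappa(p)$ of clusters per vertex in $\Z^d$ differs by at
most $2d/L$ from the corresponding number in a box of side length $L$.
With $L=\lceil\delta^{-2}\rceil$ we get, as $\delta\downarrow0$,
\[
\kappa(p+\delta)-2\kappa(p)+\kappa(p-\delta)
\;=\;O\bigl(\delta^2\log\log(1/\delta)\bigr)
\]
for every $d$ and every $p\in(0,1)$, including the critical value. This
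is a quantitative form of the differentiability of $\kappa$ proved in
\cite{AKN}.
\end{remark}

\section{Observing the clusters}\label{sec-obs}

The rules that produce $\sigma$, $\eta$ and $\xi$ from $\omega$ make
sense for any law of $\omega$. We now apply them to $\omega\sim\P_r$.
Let $O$ be one of these three \emph{observations}, and put
\[
\gamma=q-1\quad\text{for }O=\sigma\text{ or }O=\eta,
\qquad\qquad
\gamma=q(q-1)\quad\text{for }O=\xi .
\]
Let $g=g(O)$ be a real function of the observation and let
$\bar g(\omega)=\E[g\mid\omega]$. The function $\bar g$ is defined on
all of $\Omega$ and does not depend on $r$. Our aim is to show that a
noticeable part of the variance of $g$ remains when $\omega$ is given.
We begin with the linear part of $\bar g$.

\begin{lemma}\label{le-linear}
For every $r\in[0,1]^E$,
\[
\sum_{e\in E}\Var\bigl(\E[\bar g\mid\omega_e]\bigr)
\;\le\;\gamma\,\Lambda_m\;\E\Var(g\mid\omega).
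\]
\end{lemma}

\begin{proof}
The argument is of Cram\'er--Rao type. Choose $a$ such that
$X_e=\E[\bar g\mid\omega_e]-\E\bar g$ almost surely. Then the left side
equals $v:=\sum_ev_e$, and also $v=\sum_e\E[X_e\bar g]$. In each of the
three cases we construct a random variable $S$ with
\begin{equation}\label{eq-S}
\E[S\mid\omega]=0,\qquad \E[gS]=v,\qquad
\E S^2\le\gamma\,\Lambda_m\,v .
\end{equation}
This is enough, because then
$v^2=\bigl(\E[(g-\bar g)S]\bigr)^2\le
\gamma\Lambda_mv\,\E\Var(g\mid\omega)$.

\medskip\noindent
\emph{Colorings.} Let $F(\omega)$ be the set of edges that join two
distinct clusters. These edges are closed. For $e\in F(\omega)$ put
\[
\chi_e=q\,\ind(\text{the endpoints of $e$ have the same color})-1 .
\]
Given $\omega$, this variable has mean $0$ and variance $q-1$.
Conditioning on equal colors at the endpoints of $e$ gives the random
coloring of $\omega+e$. Therefore
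$\partial_e\bar g(\omega)=\E[g\chi_e\mid\omega]$. For all other closed
edges $\partial_e\bar g(\omega)=0$. By \eqref{eq-parts} we have
$\E[X_e\bar g]=r_ea_e\,\E[(1-\omega_e)\partial_e\bar g]$, so
\[
S=\sum_{e\in F(\omega)}r_ea_e\,\chi_e
\]
has the first two properties in \eqref{eq-S}.

Let $e,e'\in F(\omega)$ be distinct. If they are twins, then
$\chi_e=\chi_{e'}$. Otherwise both are monochromatic with probability
$q^{-2}$, so that $\E[\chi_e\chi_{e'}\mid\omega]=0$. Write $X_{AB}$ for
the sum of $X_e$ over the edges between two distinct clusters $A$ and
$B$, and let $\Psi=\E\sum_{\{A,B\}}X_{AB}^2$. Since $X_e=-r_ea_e$ on
closed edges, we get $\E S^2=(q-1)\Psi$. Two distinct edges join the
same two distinct clusters of $\omega$ if and only if they are twins
and both closed. Hence, by Proposition~\ref{prop-Q},
\begin{equation}\label{eq-Psi}
\Psi\;=\;\sum_er_e^2a_e^2\,\P_r\bigl(e\in F(\omega)\bigr)+Q
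\;\le\;v+Q\;\le\;\Lambda_m\,v .
\end{equation}

\medskip\noindent
\emph{Flows.} Let $F^*(\omega)$ be the set of open edges that are not
bridges of $\omega$, and put $\chi_e=q\,\ind(\eta_e=0)-1$ for
$e\in F^*(\omega)$. By \eqref{eq-flows}, this variable again has mean
$0$ and variance $q-1$ given $\omega$. Conditioning on $\eta_e=0$ gives
the uniform flow on $\omega-e$, so
$\partial_e\bar g(\omega)=-\E[g\chi_e\mid\omega]$. Flows vanish on
bridges, so $\partial_e\bar g(\omega)=0$ for all other open edges.
Since $\E[X_e\bar g]=(1-r_e)a_e\,\E[\omega_e\,\partial_e\bar g]$, the
variable
\[
S=-\sum_{e\in F^*(\omega)}(1-r_e)\,a_e\,\chi_e
\]
has the first two properties in \eqref{eq-S}.

For distinct $e,e'\in F^*(\omega)$ we have
$C(\omega-e)=C(\omega-e')=C(\omega)$, and so \eqref{eq-flows} gives
\[
\P(\eta_e=\eta_{e'}=0\mid\omega)
\;=\;q^{-2+C(\omega-e-e')-C(\omega)}
\;=\;q^{-2+\partial_e\partial_{e'}C(\omega)} .
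\]
Thus $\E[\chi_e\chi_{e'}\mid\omega]$ is $q-1$ for twins and $0$
otherwise. Two open twins lie on a common cycle, so they always belong
to $F^*(\omega)$. The pair $(e,e')$ therefore contributes
\[
(q-1)\,(1-r_e)a_e\,(1-r_{e'})a_{e'}\cdot r_er_{e'}\,
\P_r(e,e'\text{ are twins})
\]
to $\E S^2$, which is the same amount as for colorings. We obtain
\[
\frac{\E S^2}{q-1}
\;=\;\sum_e(1-r_e)^2a_e^2\,\P_r\bigl(e\in F^*(\omega)\bigr)+Q
\;\le\;v+Q\;\le\;\Lambda_m\,v .
\]

\medskip\noindent
\emph{Inactive clusters.} Put $\zeta_B=q\,\ind(B\text{ is active})-1$.
Given $\omega$, these variables are independent with mean $0$ and
variance $q-1$. Let
\[
\pi_e=\prod_{B:\,e\in E_B}(1+\zeta_B),\qquad
S=\sum_eX_e\,(1-\pi_e).
\]
Then $\E[S\mid\omega]=0$. The number $\E[g\pi_e\mid\omega]$ is the mean
of $g$ under the condition that the clusters touching $e$ are active.
It depends only on the set of the other clusters, and hence not on
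$\omega_e$. So $\E[X_e\,g\,\pi_e]=0$, which shows $\E[gS]=v$. Finally,
\[
-S\;=\;\sum_B\zeta_B\,h(B)+\sum_{\{A,B\}}\zeta_A\zeta_B\,X_{AB},
\]
and the terms of this expansion are orthogonal given $\omega$.
Proposition~\ref{prop-h} and \eqref{eq-Psi}, which holds for every $a$
and does not involve $q$, give
\[
\E S^2=(q-1)\,\E\sum_Bh(B)^2+(q-1)^2\,\Psi\;\le\;q(q-1)\,\Lambda_m\,v .
\qedhere
\]
\end{proof}

The linear part may carry only a tiny fraction of the variance of
$\bar g$. But the lemma stays true when some of the edges are fixed,
and this recovers the whole variance at the price of one logarithm.

\begin{proposition}\label{prop-var}
For every $r\in[0,1]^E$,
\[
\Var\bar g\;\le\;\gamma\,\Lambda_m\,(1+\log m)\;\E\Var(g\mid\omega).
\]
\end{proposition}

\begin{proof}
For $T\subset E$ and $e\notin T$ let
\[
\Delta(T,e)\;=\;\E\Bigl[\bigl(\E[\bar g\mid\omega_T,\omega_e]
 -\E[\bar g\mid\omega_T]\bigr)^2\Bigr].
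\]
Given $\omega_T$, the law of $\omega$ is a product measure whose
parameters on $T$ are $0$ or $1$. We apply Lemma~\ref{le-linear} to
this measure and average over $\omega_T$. This gives
\[
\sum_{e\notin T}\Delta(T,e)\;\le\;\gamma\,\Lambda_m\,\E\Var(g\mid\omega).
\]
Martingale differences are orthogonal, so for every ordering
$e_1,\dots,e_m$ of $E$
\[
\Var\bar g\;=\;\sum_{k=0}^{m-1}\Delta\bigl(\{e_1,\dots,e_k\},e_{k+1}\bigr).
\]
Choose the ordering uniformly at random. Given its first $k$ edges, the
next one is uniform among the other $m-k$. Hence the mean of the term
with index $k$ is at most
$\gamma\Lambda_m\E\Var(g\mid\omega)/(m-k)$. It remains to use
$\sum_{j=1}^m1/j\le1+\log m$.
\end{proof}

\begin{remark}
Let $g$ be the indicator that all vertices of a set $U$ get the same
color. Then $\bar g=q^{1-k}$, where $k$ is the number of clusters that
meet $U$. In this case Proposition~\ref{prop-var} limits how well
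independent bonds can imitate a single coin that connects either all of
$U$ or nothing. Obstructions of this kind, with constants that do not
depend on the graph, were found by Gladkov and Zimin \cite{GZ} by means
of decision trees.
\end{remark}

\section{Nearly optimal decoupling}\label{sec-main}

We return to the random cluster measure. Given any decoupling, the bonds
form an independent percolation, and so the last section applies to
them.

\begin{theorem}\label{th-main}
Consider the random cluster model with arbitrary edge parameters
$p_e\in(0,1)$ on a finite graph with $m\ge1$ edges, and let
\[
K_m \;=\; (1+\log m)\,\bigl(35+11\log\log_2(2m)\bigr).
\]
Then every decoupling $Y$ and every $f\colon\Omega\to\R$ satisfy
\begin{itemize}
\item \quad $\D_Y(f)\le q\,K_m\,\min\{\D_\SW(f),\D_\LC(f)\}$
 \quad for integers $q\ge2$,
\vspace{2mm}
\item \quad $\D_Y(f)\le q^2K_m\,\D_\CM(f)$ \quad for real $q\ge1$.
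\end{itemize}
\end{theorem}

\begin{proof}
Let $O$ be one of $\sigma,\eta,\xi$. Draw $\omega\sim\mu$, and then
draw $Y$ and $O$ independently given $\omega$. Put
$g=\E[f(\omega)\mid O]$ and $\bar g=\E[g\mid\omega]$. Since $\mu$ has
full support, $g$ is defined for all possible values of $O$. The
difference $g-\bar g$ is orthogonal to all functions of $\omega$, so
\[
\D_O(f)=\E(f-g)^2=s^2+t^2,
\]
where $s,t\ge0$ are given by $s^2=\E(f-\bar g)^2$ and
$t^2=\E\Var(g\mid\omega)$.

Given $Y$, the state $\omega$ has the law $\P_{r(Y)}$, and $O$ is
produced from $\omega$ by the usual rule. We apply
Proposition~\ref{prop-var} conditionally on $Y$ and take expectations.
This gives
\[
\D_Y(\bar g)\;=\;\E\Var(\bar g\mid Y)\;\le\;\gamma K_m\,t^2 .
\]
Now $\sqrt{\D_Y}$ is a seminorm that is bounded by the norm of
$L_2(\mu)$. Therefore
\[
\sqrt{\D_Y(f)}\;\le\;s+\sqrt{\gamma K_m}\;t
\;\le\;\sqrt{1+\gamma K_m}\;\sqrt{\D_O(f)} .
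\]
Since $K_m\ge1$, the factor $1+\gamma K_m$ is at most $qK_m$ for
$\gamma=q-1$, and at most $q^2K_m$ for $\gamma=q(q-1)$.
\end{proof}

For $f$ with mean $0$ and variance $1$ under $\mu$ let
\[
\tau_Y(f)\;=\;\sum_{k\ge0}\langle f,P_Y^kf\rangle_\mu\;\in\;[1,\infty].
\]
Up to an additive constant $1/2$ this is the integrated autocorrelation
time, which determines the asymptotic error of a Monte Carlo average
of $f$.

\begin{corollary}\label{co-same}
Let $q\ge2$ be an integer, let $O$ be $\SW$ or $\LC$, and let $Y$ be
any decoupling. Then, for all $f$ as above,
\[
\gap(Y)\le qK_m\,\gap(O)
\qquad\text{and}\qquad
\tau_O(f)\le qK_m\,\tau_Y(f).
\]
The same holds for $O=\CM$ and real $q\ge1$ with the factor $q^2K_m$.

In particular, fix an integer $q\ge2$ and consider the boxes or the
tori of side length $L$ in a fixed dimension, with any edge parameters.
If the limit
\[
z=\lim_{L\to\infty}\frac{\log\bigl(1/\gap(O)\bigr)}{\log L}
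\]
exists for one of the chains $\SW$, $\LC$ and $\CM$, then it exists for
all three and has the same value. The same is true for the exponent of
$\tau_O(f_L)$, for every sequence $(f_L)$ of functions as above.
\end{corollary}

\begin{proof}
The bound for the gaps follows from their definition. By the spectral
theorem,
\[
\tau_Y(f)=\sup_{u\colon\Omega\to\R}
 \bigl\{2\langle f,u\rangle_\mu-\D_Y(u)\bigr\}.
\]
If $\D_Y\le K\D_O$, then replacing $u$ by $u/K$ shows
$\tau_Y(f)\ge\tau_O(f)/K$. For the last part, let each of the three
chains play the role of $Y$ and note that $K_m=L^{o(1)}$.
\end{proof}

\begin{remark}
In three dimensions the dual of the Potts model is a gauge theory, and
the corollary compares their cluster algorithms. Consider fields $A$
with values in $\Z_q$ on the edges of a box in $\Z^3$, with weight
${\rm e}^{\beta^*}$ for each plaquette on which the curl $dA$ vanishes.
The cluster algorithm (see \cite{BKKLS} for $q=2$) keeps each such
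plaquette with probability $1-{\rm e}^{-\beta^*}$. It then chooses a
uniform field whose curl vanishes on the kept plaquettes.

Let $G$ have one vertex for each unit cube, one outer vertex, and one
edge for each plaquette. Since the box is contractible, $A\mapsto dA$
is a homomorphism onto the flows of $G$. So the plaquettes that are not
kept follow the LC dynamics on $G$ with $p_e=1-{\rm e}^{-\beta}$, where
$({\rm e}^\beta-1)({\rm e}^{\beta^*}-1)=q$. Hence, for every
$\beta^*>0$, the gap of the gauge algorithm is within a factor $qK_m$
of the SW gap for the Potts model on $G$ at inverse temperature
$\beta$.
\end{remark}

\begin{remark}
Little is gained by combining several decouplings, for example by
alternating between spins and flows. In equilibrium, one step with $Y$
changes $f$ by $\sqrt{2\D_Y(f)}$ in the $L_2$ norm. By the triangle
inequality and Theorem~\ref{th-main}, a composition of $k$ such steps
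has a Dirichlet form of at most $k^2qK_m\,\D_\SW(f)$.
\end{remark}

\begin{remark}
The linear dependence on $q$ in the first part of
Theorem~\ref{th-main} cannot be improved uniformly in $p$. If $G$ is a
single edge between two vertices, then $\gap(\LC)=1$, while
$\gap(\SW)=1-p+p/q$ tends to $1/q$ as $p\to1$. We do not know whether
$K_m$ can be replaced by a constant. For the pair SW and LC on critical
lattices, the simulations in \cite{ZMED} suggest that it can.
\end{remark}

\end{document}
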